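# ON THE SET OF POINTS THAT YIELD BOUNDS IN THE PROJECTIVE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a given interior point, the projective algorithm for fractional linear programming may or may not be able to produce a lower bound on the optimal value. We ask how much of the feasible region, normalized so that the denominator equals one, consists of points where it can. Suppose there are $k$ homogeneous equations and the region has dimension $m$. We prove that the duality bound of Todd and Burrell is available on a fraction at least $\exp(-Ck)$ of the volume, where $C$ is an absolute constant, whatever the data and the number of variables. In contrast, if $m\ge2$ and the objective is not constant, the spherical and hemispherical bounds are available on a fraction at most $(39/(m-1))^{(m-1)/2}$. For $k\ge72$, the worst-case fraction for the duality bound is $\exp(-\Theta(m\ln(1+k/m)))$.

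## 1. Introduction

Consider the fractional linear programming problem

$$\text{(FLP)}\qquad \min\ \{c^Tx/d^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\},$$

to which Anstreicher [1] extended the projective algorithm of Karmarkar [6]. Here $e$ is the vector of $n$ ones, and we assume that

1) $A$ is $k\times n$ of rank $k\ge1$, and $Ae=0$;
2) $d^Tx$ is positive on the feasible region; and
3) the dimension $m=n-k-1$ of this region is at least one.

An iteration at a point $x>0$ with $Ax=0$ uses the data $AX$, $Xc$ and $Xd$, where $X=\operatorname{diag}(x)$. It has three tests for a number $z$ to be a lower bound on the optimal value $z^*$. The spherical test uses

$$\theta_1(x,z)=\min\ \{(c-zd)^TXw:\ AXw=0,\ e^Tw=n,\ \|w-e\|^2\le n(n-1)\}.$$

The hemispherical test uses the value $\theta_1^v(x,z)$ of the same problem with the added constraint $(c-vd)^TXw\le0$, where $v=c^Tx/d^Tx$. The duality test of Todd and Burrell [12] uses

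$$\theta_2(x,z)=n\min_j\,(P_{AX}X(c-zd))_j,$$

where $P_{AX}$ projects orthogonally onto the null space of $AX$. If any of these values is nonnegative, then $z\le z^*$. We say that a test *yields a bound at* $x$ if its value is nonnegative for some $z$.

Todd [11] proved that the duality bound is at least as strong as the other two whenever they exist. However, all three tests can fail. Our question is at which points they succeed, and how many such points there are.

The signs of the three functions depend only on the ray through $x$. We measure a set of rays by its volume in the section $d^Tx=1$. When (FLP) comes from homogenizing a linear program, this section is the feasible polytope of the original problem.

We show that the two spherical tests succeed on a fraction of the region that decreases faster than exponentially with $m$, for every nonconstant objective. The duality test succeeds on a fraction at least $\exp(-Ck)$. Thus, for a fixed number of equations, a single projection at a random feasible point gives a dual feasible solution with probability bounded away from zero, regardless of the number of variables or the conditioning of the data. The exponential dependence on $k$ is necessary. Our constant $C$ is large, and we have not tried to reduce it. Since the iterates of the algorithm are not uniformly distributed, we make no claim about iteration counts.

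The convergence proofs in [1] and [12] need a bound only when the projected gradient of the potential function is short. This occurs near the central trajectory, where the variant of Shaw and Goldfarb [9] keeps its iterates. Renegar [8] studies the sets of points at which certain relaxations, including the quadratic one, have optimal solutions. We know of no earlier estimate of the volume on which the duality test succeeds. Theorem 2 shows that no argument passing through the spherical test can give an estimate independent of $m$.

Our proofs borrow several ideas. The map in Theorem 1 is the scaling-point construction of Nesterov and Todd [7], applied to the feasible cone. Modeling a polytope by exponential variables at its analytic center is due to Barvinok and Hartigan [4]. Barvinok and Rudelson [5] use this model to estimate the volume of the whole polytope within a factor exponential in the number of equations. They rely on log-concavity, which fails for the squared exponential variables that arise here. We use instead integration by parts in the manner of Stein [10], and a Gaussian smoothing device as in Audibert and Catoni [2].

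## 2. The Results

Let $L$ be the null space of $A$ and $K=\{x\in L:x>0\}$. Products, quotients and powers of vectors are taken componentwise. Call $g$ *admissible* if $g^Tx>0$ for every nonzero $x\ge0$ in $L$. Thus $d$ is admissible, and so is $c-zd$ for $z<z^*$.

For $x\in K$ and any $g$, put

$$s(x,g)=g-A^T(AX^2A^T)^{-1}AX^2g.$$

This is the unique $s\in g+L^\perp$ with $x^2s\in L$, and $P_{AX}Xg=Xs(x,g)$. For admissible $g$, define

$$F(g)=\{x\in K:g^Tx=1\},\qquad S(g)=\{x\in K:s(x,g)>0\},$$

and let $p(g)$ be the fraction of the volume of $F(g)$ that lies in the cone $S(g)$.

If $x\in S(d)$, then $\theta_2(x,z)>0$ for all sufficiently negative $z$. Hence the duality test yields a bound on a fraction at least $p(d)$ of $F(d)$, for every numerator $c$. Similarly, the points of $S(c-zd)$ certify the particular bound $z$.

**Theorem 1.** For admissible $g$, the map $x\mapsto u=x^2s(x,g)$ is a diffeomorphism of $S(g)$ onto $K$, and $S(g)\cap F(g)$ is diffeomorphic to $\mathbb R^m$. For $-\infty\le\tau<z^*$, the set of $x\in K$ with $\theta_2(x,z)>0$ for some $z>\tau$ is contractible.

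**Theorem 2.** Suppose $m\ge2$ and the objective of (FLP) is not constant. The points at which $\theta_1$ or $\theta_1^v$ yields a bound form a fraction at most $(39/(m-1))^{(m-1)/2}$ of $F(d)$.

**Theorem 3.** There is an absolute constant $C$ such that, for every $A$ and every admissible $g$,

$$p(g)\ge\exp(-Ck)\qquad\text{and}\qquad p(g)\ge\frac12\Big(\frac m{4n}\Big)^{m/2}.$$

**Theorem 4.** Let $k\ge72$, $m\ge1$ and $l=\min\{m,\lfloor k/72\rfloor\}$. There is a problem (FLP) with these $k$ and $m$ for which $\theta_2$ yields a bound on a fraction at most $(18l/k)^{l/2}$ of $F(d)$. Consequently, the infimum of this fraction over all problems with these $k$ and $m$ is $\exp(-\Theta(m\ln(1+k/m)))$.

The main result is the first inequality of Theorem 3. We use three known facts about volumes.

- The unit ball of $\mathbb R^D$ has volume at most $(17.1/D)^{D/2}$.
- Every section of $[-1,1]^n$ by a $D$-dimensional linear subspace has volume at least $2^D$ (Vaaler [13]).
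- If unit vectors $b_j\in\mathbb R^D$ and numbers $h_j>0$ satisfy $\sum h_jb_jb_j^T=I$, then for integrable $f_j\ge0$ we have Ball's form [3] of the Brascamp–Lieb inequality:

$$\int_{\mathbb R^D}\prod_jf_j(b_j^Ty)^{h_j}\,dy\le\prod_j\Big(\int_{\mathbb R}f_j\Big)^{h_j}.\tag{1}$$

**Proof of Theorem 1.** For any $u>0$, the function

$$g^Tx+\sum_ju_j/x_j\tag{2}$$

has a positive definite Hessian on $K$ and tends to infinity at the boundary and at infinity. So it has a unique minimizer $x(u)$, which depends smoothly on $u$ and $g$ and is characterized by $u/x^2\in g+L^\perp$.

If $u\in K$, then $s=u/x(u)^2$ is positive and satisfies $x(u)^2s\in L$. Hence $s=s(x(u),g)$ and $x(u)\in S(g)$. Conversely, if $x\in S(g)$, then $u=x^2s(x,g)$ lies in $K$ and $x=x(u)$. This gives the diffeomorphism. It is homogeneous of degree two, so it induces a diffeomorphism of $S(g)\cap F(g)$ onto the relatively open convex set $F(g)$.

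Next, $\theta_2(x,z)>0$ implies $z<z^*$. Thus the open set $\{(x,z):z>\tau,\ \theta_2(x,z)>0\}$ is homeomorphic to $K\times(\tau,z^*)$. Its fibers over $x$ are intervals, so a partition of unity gives a continuous section over its projection to $K$. That projection is therefore homeomorphic to a retract of a contractible set, and so is contractible. ∎

**Proof of Theorem 2.** We claim that, if either test yields a bound at $x$, then

$$e^T(h/x)\le\|h/x\|\quad\text{for all }h\in L\text{ with }c^Th=d^Th=0.\tag{3}$$

Suppose $h$ violates (3), and scale it so that $w=h/x$ has $e^Tw=n$. Then $\|w-e\|^2=\|w\|^2-n<n(n-1)$. As the objective is not constant, some $h'\in L$ has $c^Th'=-1$ and $d^Th'=0$. For small $\varepsilon>0$, a positive multiple of $(h+\varepsilon h')/x$ is feasible in the hemispherical problem and has negative objective value for every $z$. Thus $\theta_1(x,z)\le\theta_1^v(x,z)<0$ for all $z$, proving the claim.

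Now fix a nonempty slice of $F(d)$ on which $c^Tx$ is constant. Its dimension is $D=m-1$. Condition (3) and ratios of volumes are unchanged by diagonal scaling, so we may assume that $e$ maximizes $\sum\ln x_j$ on the slice. Then $e^Tx=n$ throughout the slice.

Let $x$ in the slice satisfy (3), and put $q_j=(1-x_j)^2/x_j=x_j+1/x_j-2$. Let $x_i\le1$ be the smallest component of $x$. For $h=e-x$ we have $e^T(h/x)=\sum q_j$, so (3) gives

$$\Big(\sum_jq_j\Big)^2\le\sum_jq_j/x_j\le\frac1{x_i}\sum_jq_j.$$

Hence $\sum q_j\le1/x_i\le q_i+2$, that is, $\sum_{j\ne i}q_j\le2$. It follows that $x_j\le4$ for all $j$, and

$$\|x-e\|^2\le1+\sum_{j\ne i}x_jq_j\le9.$$

The slice contains every point of its affine hull with $\|x-e\|_\infty<1$, so its volume is at least $2^D$. The fraction satisfying (3) is therefore at most $(3/2)^D(17.1/D)^{D/2}\le(39/D)^{D/2}$. Integrating over the slices completes the proof. ∎

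**Proof of Theorem 3.** The number $p=p(g)$ is unchanged by positive diagonal scaling of the variables, by adding a vector of $L^\perp$ to $g$, and by row operations on $A$. Scale the minimizer of $g^Tx-\sum\ln x_j$ on $K$ to $e$. We may then assume that

$$Ae=0,\qquad g=e,\qquad AA^T=I.$$

The columns $a_j$ of $A$ satisfy $\|a_j\|\le1$ and $\sum\|a_j\|^2=k$. For $u\in K$, write $x=x(u)$, $s=u/x^2$ and $\omega=xs=\sqrt{us}$. Since $s-e\in L^\perp$,

$$w^Ts=e^Tw\quad\text{for all }w\in L.\tag{4}$$

In particular, $e^Ts=n$, $e^T\omega=e^Tx$ and $\|\omega\|^2=e^Tu$.

The plan is to choose $u\in K$ at random so that $x(u)$, which always lies in $S(e)$, resembles a vector of independent exponential variables, at a total cost of $O(k)$ in the exponent. Here $O(k)$ denotes a quantity bounded by an absolute constant times $k$.

*Step 1. The Jacobian, and the second inequality.* Let the columns of $V$ be an orthonormal basis of $L$. Differentiating $V^T(u/x^2)=V^Te$ shows that the map $x\mapsto u$ has Jacobian

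$$J=2^{m+1}\,\frac{\det(V^T\operatorname{diag}(\omega/x^2)V)}{\det(V^TX^{-2}V)}.\tag{5}$$

The quotient is the determinant of the compression of $\operatorname{diag}(\omega)$ to the subspace $X^{-1}L$, which contains $e$. Take an orthonormal basis of this subspace beginning with $e/\sqrt n$. The first diagonal entry of the compression is $e^T\omega/n$. The complementary $m\times m$ block has Frobenius norm at most $\|\omega\|$, and hence determinant at most $(\|\omega\|^2/m)^{m/2}$. The compression is positive definite, so its determinant is at most the product of these two numbers.

If $e^Tu\le n$, then $\|\omega\|^2\le n$ and $e^Tx=e^T\omega\le n$. Thus $u\mapsto x$ maps $\{u\in K:e^Tu\le n\}$ injectively into $\{x\in S(e):e^Tx\le n\}$, with $J\le2^{m+1}(n/m)^{m/2}$. This proves the second inequality.

For the first we need another form of (5). Below, $I$ ranges over the $k$-element subsets of $\{1,\dots,n\}$, and $b_I=\prod_{j\in I}b_j$. For $b>0$ let

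$$\Delta(b)=\det(A\operatorname{diag}(b)A^T)=\sum_I\alpha_Ib_I,$$

where the $\alpha_I$ are the squared $k\times k$ minors of $A$, which sum to one. The function $\Delta$ is nondecreasing and has the following properties:

(D1) $\Delta(bb')\le\Delta(b)\max_Ib'_I$.

(D2) If the $b_j$ are independent and identically distributed, then $k\,\mathbb E\ln b_1\le\mathbb E\ln\Delta(b)\le k\ln\mathbb Eb_1$.

(D3) $\Delta(b+b')/\Delta(b)$ is nonincreasing in $b$.

The first is immediate and the second is Jensen's inequality. The third holds because $\det(B+B')/\det B$ decreases as the positive definite matrix $B$ increases.

Complementary minors of the orthogonal matrix $(V\ A^T)$ agree up to sign. So the Cauchy–Binet formula turns (5) into

$$J=\frac{2^{m+1}}{\Delta(x^2)}\sum_I\alpha_Ix_I^2\prod_{j\notin I}\omega_j.\tag{6}$$

*Step 2. Two integrals.* Let $\phi(t)=\sqrt{1+t^2}-1$, and for a vector $t$ let $\Phi(t)=\sum\phi(t_j)$. We have $|\phi'|\le1$, $0\le\phi''\le1$, $\phi(t)\le t^2/(1+|t|)$, and

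$$\sum_{j\in I}|t_j|\le k+\Phi(t)\quad\text{for every }I.\tag{7}$$

Since $\phi$ is concave in $t^2$, we have $\phi(\sqrt h\,t)\ge h\phi(t)$ for $0\le h\le1$. Applying (1) to the nonzero columns of $A$, with $h_j=\|a_j\|^2$, gives for $\varepsilon>0$

$$N(\varepsilon):=\int_{\mathbb R^k}\exp(-\varepsilon\Phi(A^Ty))\,dy\le\Big(\int_{\mathbb R}\exp(-\varepsilon\phi)\Big)^k.\tag{8}$$

Next apply (1) to the rows of $V$, with $h_j$ their squared lengths and each $f_j$ the standard exponential density. As $\sqrt{h_j}\ge h_j$, this gives $\int_K\exp(-e^Tx)\,dx\le1$. Since $S(e)$ is a cone,

$$p=\frac{\int_{S(e)}\exp(-e^Tx)\,dx}{\int_K\exp(-e^Tx)\,dx}\ge\int_K\frac{\exp(-e^Tx(u))}{J}\,du.\tag{9}$$

*Step 3. A family of maps of the half-line.* For scalars $\xi>0$ and $t$, define

$$\zeta(\xi,t)=\frac{2\xi\exp t}{\max\{1,\ 2+\xi(1-\exp t)\}},\qquad q(\xi,t)=(\zeta^2-\xi^2)\,t.$$

The function $\zeta$ is locally Lipschitz and strictly increasing in each argument. It runs from $0$ to $\infty$ with $t$, and $\zeta(\xi,0)=\xi$, so $q\ge0$. Its partial derivatives are as follows.

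Case 1. $\exp t\le1+1/\xi$. Then $\zeta/(\zeta+2)=\xi\exp t/(\xi+2)$, so

$$\zeta_t=\frac{\zeta(\zeta+2)}2,\qquad \zeta_\xi=\frac{\zeta(\zeta+2)}{\xi(\xi+2)}.$$

Case 2. $\exp t>1+1/\xi$. Then $\zeta=2\xi\exp t$, so $\zeta_t=\zeta$ and $\zeta_\xi=\zeta/\xi$. Here $\zeta\ge2\xi+2$ and $t\ge1/(1+\xi)$.

We need five elementary inequalities.

(a) *We have $\zeta\ge\xi\exp t$ for $t\ge0$ and $\zeta\le\xi\exp t$ for $t\le0$. Also $\frac23\min\{\xi,1\}\exp(-|t|)\le\zeta\le2\xi\exp t$.*

These follow directly from the definition.

(b) *$\xi^2\phi(t)\le q$.*

By (a), $q\ge\xi^2|t|(1-\exp(-2|t|))\ge2\xi^2t^2/(1+2|t|)$.

(c) *The number $\kappa=\xi(\xi+2)\zeta_\xi/\zeta_t$ is at most $2+q/2$.*

In case 1, $\kappa=2$. In case 2, $\kappa=\xi+2$ and $q\ge(3\xi+2)(\xi+2)/(1+\xi)\ge2\kappa$.

(d) *$\zeta-\xi-\ln\zeta_\xi\le(\zeta^2-2)t/2$.*

In case 1, the left side vanishes at $t=0$ and has the increasing derivative $(\zeta^2-2)/2$ in $t$. In case 2, the left side is at most $\zeta-t$, and $\zeta t\ge2$.

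(e) *For every $w>0$, $(\zeta-w)^2/(1+w)\le8q+74(\xi-w)^2/w$.*

It suffices to show that $(\zeta-\xi)^2\le4(1+w)q+36(\xi-w)^2$. If $\zeta\ge4\xi$, then $t\ge\ln2$ and $(\zeta-\xi)^2\le2q$. If $\zeta<4\xi$ and $\xi>2w$, then $|\zeta-\xi|\le3\xi\le6(\xi-w)$. Finally, suppose $\zeta<4\xi$ and $\xi\le2w$, and let $\mu=\max\{\xi,\zeta\}$. In both cases $\zeta_t\le\zeta(\zeta+2)/2$, so $|\zeta-\xi|\le|t|\mu(\mu+2)/2$. Since $q\ge|\zeta-\xi|\mu|t|$, we get $(\zeta-\xi)^2\le(\mu+2)q/2\le4(1+w)q$.

*Step 4. A random point of $K$.* From now on $\xi$ is a vector of $n$ independent exponential variables of mean one. Let $y\in\mathbb R^k$ minimize the strictly convex, coercive function

$$\sum_j\int_0^{a_j^Ty}\big(\zeta(\xi_j,\tau)^2-2\big)\,d\tau.$$

Put $t=A^Ty$, $\zeta_j=\zeta(\xi_j,t_j)$ and $u=\zeta^2$. The optimality condition is $Au=0$, so $u\in K$. Moreover $u^Tt=e^Tt=0$.

The minimum is nonpositive, so (a) gives $\sum\xi_j^2\exp(2t_j)\le\|\xi\|^2$. With $e^Tt=0$, this yields

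$$|t_j|\le\sum_i\ln(\|\xi\|/\xi_i).\tag{10}$$

On compact sets $\zeta^2$ is Lipschitz and its slope in $t$ is bounded away from zero. Hence $y$ is a locally Lipschitz function of $\xi$. Lipschitz functions that agree on a set have the same derivatives almost everywhere on it, so we may differentiate each $\zeta_j$ using whichever case applies.

Let $\beta_j=2\zeta_j\zeta_t(\xi_j,t_j)$. Differentiating $Au=0$ gives

$$\xi_j(\xi_j+2)\frac{\partial t_j}{\partial\xi_j}=-\ell_j\kappa_j,\qquad \ell_j=\beta_ja_j^T(A\operatorname{diag}(\beta)A^T)^{-1}a_j.$$

The $\ell_j$ are the diagonal entries of an orthogonal projection of rank $k$. Thus they lie in $[0,1]$ and sum to $k$.

Integration by parts gives

$$\mathbb E\,(\xi_j^2-2)f=\mathbb E\,\xi_j(\xi_j+2)\,\partial f/\partial\xi_j$$

for $f=t_j$ and for $f=\phi(t_j)$. The boundary terms vanish and the expectations are finite by (10) and $\kappa_j\le\xi_j+2$.

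Let $Q=\sum q(\xi_j,t_j)=-\sum(\xi_j^2-2)t_j$. The first choice of $f$ and (c) give

$$\mathbb EQ=\mathbb E\sum_j\ell_j\kappa_j\le2k+\tfrac12\mathbb EQ.$$

The second choice and (b) give $2\,\mathbb E\Phi(t)\le\mathbb EQ+\mathbb E\sum\ell_j\kappa_j$. Therefore

$$\mathbb EQ\le4k,\qquad \mathbb E\Phi(t)\le4k.\tag{11}$$

The map $\xi\mapsto(u,y)\in K\times\mathbb R^k$ is injective, because $\zeta$ is strictly increasing in its first argument. We have $du_j-\beta_j\,dt_j=2\zeta_j\zeta_\xi(\xi_j,t_j)\,d\xi_j$. In the basis $(V\ A^T)$, the map $(du,dy)\mapsto du-\operatorname{diag}(\beta)A^Tdy$ is block triangular with determinant $\pm\Delta(\beta)$. So the Jacobian of $\xi\mapsto(u,y)$ has absolute value

$$\frac{\prod_j2\zeta_j\zeta_\xi(\xi_j,t_j)}{\Delta(\beta)}\ \ge\ \frac{\exp(e^T\zeta-e^T\xi)\prod_j2\zeta_j}{\Delta(\beta)},$$

where we have used (d) and $(u-2e)^Tt=0$.

Multiply (9) by $N(1)$ and change variables from $(u,y)$ to $\xi$. We obtain

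$$pN(1)\ge\mathbb E\exp\big(-W-\Phi(t)-\ln\Delta(\beta)\big),\tag{12}$$

where

$$W=e^Tx(u)-e^T\zeta+\ln\frac J{\prod_j2\zeta_j}.$$

To bound $W$ we need two further estimates, both involving only the independent variables $\xi_j$.

*Step 5. The vector $\xi$ is close to $K$.* Let $w=x(\xi^2)\in K$ be the minimizer of (2) with $\xi^2$ in place of $u$. We show that

$$\mathbb E\sum_j(\xi_j-w_j)^2/w_j\le3k.\tag{13}$$

Put $\sigma=\xi/w$. Then $\sigma^2-e\in L^\perp$, so $\|\sigma\|^2=n$ and $\xi^T\sigma=e^Tw$. The sum in (13) therefore equals $2\xi^T(\sigma-e)$.

Differentiating $A(\xi/\sigma)=0$ subject to $\sigma^2-e\in L^\perp$ gives $\xi_j\,\partial\sigma_j/\partial\xi_j=\ell'_j\sigma_j$. Here $\ell'_j$ is defined like $\ell_j$, with $\xi/\sigma^3$ in place of $\beta$. Since $\sigma$ is bounded, we may use $\mathbb E(\xi_j-1)f=\mathbb E\,\xi_j\,\partial f/\partial\xi_j$ with $f=\sigma_j-1$. Also $e^T(\sigma-e)=-\frac12\|\sigma-e\|^2$. Hence

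$$\mathbb E\,\xi^T(\sigma-e)=k+\mathbb E\sum_j\Big(\ell'_j(\sigma_j-1)-\tfrac12(\sigma_j-1)^2\Big)\le k+\tfrac12\mathbb E\sum_j(\ell'_j)^2\le\tfrac32k,$$

which proves (13).

*Step 6. Small dual slacks cannot single out the small $\xi_j$.* We construct an integrable function $G$ of $\xi$ with $\mathbb EG\le O(k)$ such that, for every $s>0$ in $e+L^\perp$ and every $I$,

$$\sum_{j\in I,\ s_j<1/4}\ln^+(1/\xi_j)\le G+\tfrac18\|\sqrt s-e\|^2.\tag{14}$$

Let $\delta=2^{-10}$ and $Y_j=\ln^+(\delta/\xi_j)$, so that $\mathbb E\exp(Y_j/2)\le1+\delta$. For $\eta\in\mathbb R^k$ put

$$\Gamma(\eta)=\sum_{j:\ a_j^T\eta\le-3/4}Y_j,\qquad \Lambda=\int_{\mathbb R^k}\exp\big(\tfrac12\Gamma(\eta)-8\delta\Phi(A^T\eta)\big)\,d\eta.$$

Since $\phi(3/4)=1/4$, the sum has at most $4\Phi(A^T\eta)$ terms. Thus $\mathbb E\Lambda\le N(4\delta)$. Also $\Lambda\ge N(8\delta)$, so $\ln\Lambda$ is integrable, and $\mathbb E\ln\Lambda\le O(k)$ by (8).

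Now write $s=e+A^T\eta$, and let $\gamma$ be a standard normal vector in $\mathbb R^k$. By symmetry, $\mathbb E_\gamma\Gamma(\eta+\gamma)\ge\Gamma(\eta)/2$. As $\phi''\le1$, we also have $\mathbb E_\gamma\Phi(A^T(\eta+\gamma))\le\Phi(s-e)+k/2$. The density of $\gamma$ is at most one, so Jensen's inequality gives

$$\ln\Lambda\ge\tfrac14\Gamma(\eta)-8\delta\Phi(s-e)-4\delta k.$$

The bound $\phi(t)\le t^2/(1+|t|)$ implies $\Phi(s-e)\le4\|\sqrt s-e\|^2$. Finally, the left side of (14) is at most $\Gamma(\eta)+k\ln(1/\delta)$. So (14) holds with

$$G=4\ln\Lambda+16\delta k+k\ln(1/\delta).$$

*Step 7. Conclusion.* Return to $u=\zeta^2$, $x=x(u)$ and $s=u/x^2$, and put $r=\sqrt s-e$. Then $\omega=\zeta\sqrt s$, so $e^Tx-e^T\zeta=\zeta^Tr$. Since $s-e=2r+r^2$, (4) gives

$$e^Tr=-\tfrac12\|r\|^2,\qquad w^Tr=-\tfrac12\sum_jw_jr_j^2,\tag{15}$$

where $w$ is the point of step 5. As $r_j>-1$, for every $I$ we have

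$$\sum_{j\notin I}\ln\sqrt{s_j}\le\sum_{j\notin I}r_j\le k-\tfrac12\|r\|^2.$$

Substituting in (6), we find

$$W\le\zeta^Tr-\tfrac12\|r\|^2+k+\ln\frac{\Delta(x^2/\zeta)}{\Delta(x^2)}.\tag{16}$$

Let $\lambda_j=\max\{1,1/\zeta_j\}$ if $s_j<1/4$, and $\lambda_j=1$ otherwise. Because $x^2/\zeta=\zeta/s$, we have $x^2/\zeta\le\lambda(x^2+4\zeta)$. Let $\bar s_j=\max\{1,s_j\}$, so that $x^2\ge\zeta^2/\bar s$. Then (D1) and (D3) yield

$$\frac{\Delta(x^2/\zeta)}{\Delta(x^2)}\le\max_I\lambda_I\cdot\frac{\Delta(\zeta^2/\bar s+4\zeta)}{\Delta(\zeta^2/\bar s)}\le\max_I\lambda_I\cdot\max_I\bar s_I\cdot\frac{\Delta(\zeta^2+4\zeta)}{\Delta(\zeta^2)}.$$

By (a), (7) and (14),

$$\ln\lambda_I\le G+\tfrac18\|r\|^2+\Phi(t)+2k.$$

Also $\ln\bar s_j\le2|r_j|\le r_j^2/8+8$, so $\ln\bar s_I\le\frac18\|r\|^2+8k$. Hence (16) becomes

$$W\le\zeta^Tr-\tfrac14\|r\|^2+G+\Phi(t)+11k+\ln\frac{\Delta(\zeta^2+4\zeta)}{\Delta(\zeta^2)}.$$

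We eliminate $r$ using (15) and (e):

$$\begin{aligned}\zeta^Tr-\tfrac14\|r\|^2&\le\sum_j\Big((\zeta_j-w_j)r_j-\tfrac14(1+w_j)r_j^2\Big)\\&\le\sum_j\frac{(\zeta_j-w_j)^2}{1+w_j}\ \le\ 8Q+74\sum_j\frac{(\xi_j-w_j)^2}{w_j}.\end{aligned}$$

The last expression has expectation $O(k)$ by (11) and (13).

It remains to treat three determinants. By (a), both $\beta_j\le\zeta_j^2(\zeta_j+2)$ and $\zeta_j^2+4\zeta_j$ are at most $8(1+\xi_j)^3\exp(3|t_j|)$, while $\zeta_j^2\ge\frac49\min\{\xi_j,1\}^2\exp(-2|t_j|)$. By (D1), (D2), (7) and (11), each of

$$\ln\Delta(\beta),\qquad\ln\Delta(\zeta^2+4\zeta),\qquad-\ln\Delta(\zeta^2)$$

is bounded above by a random variable with expectation $O(k)$. The same is therefore true of $W+\Phi(t)+\ln\Delta(\beta)$. Jensen's inequality in (12), together with (8), now gives $p\ge\exp(-Ck)$. ∎

**Proof of Theorem 4.** Take variables $x_0,\dots,x_l$, then $x'_1,\dots,x'_k$, and $m-l$ further variables $x''_i$. Write $\sigma=x_0+\dots+x_l$, and let the equations be $x'_i=\sigma/(l+1)$ for $1\le i\le k$. Define

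$$c^Tx=x_1+\dots+x_l,\qquad d^Tx=\sigma+c^Tx+\sum_ix''_i.$$

The assumptions hold, and $z^*=0$.

Suppose $\theta_2(x,z)\ge0$, so that $z\le0$. For $g=c-zd$ we have $g_0=-z$ and $g_1=\dots=g_l=1-2z$. The vector $s=s(x,g)$ minimizes $\|Xs\|$ over $g+L^\perp$. By symmetry, $s_i=g_i-\rho$ for $0\le i\le l$ and $s'_i=(l+1)\rho/k$, where

$$\rho=\frac{\sum_{i=0}^lg_ix_i^2}{\sum_{i=0}^lx_i^2+\sigma^2/k}.$$

The condition $s_0\ge0$ reads $(1-z)\sum_{i=1}^lx_i^2\le-z\sigma^2/k$, and so implies

$$\sum_{i=1}^lx_i^2\le\sigma^2/k.\tag{17}$$

Since (17) is homogeneous, the fraction of $F(d)$ satisfying it equals its probability under the density on $K$ proportional to $\exp(-d^Tx)$. Under this density the $x''_i$ are independent of the other variables, so we may delete them.

In the coordinates $x_1,\dots,x_l$, the set $F(d)$ is then a simplex of volume $2^{-l}/l!$, on which $\sigma\le1$. The points satisfying (17) lie in the positive part of a ball of radius $k^{-1/2}$. Their fraction is at most

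$$l!\,\Big(\frac{17.1}{lk}\Big)^{l/2}\le\Big(\frac{18l}k\Big)^{l/2}.$$

For the last assertion, put $H=m\ln(1+k/m)\le k$. If $l=m$, then $k/m\ge72$ and $(l/2)\ln(k/18l)$ is at least a constant times $H$. If $l<m$, it is at least $l\ln2\ge k(\ln2)/144$, with the same conclusion.

In the other direction, the first inequality of Theorem 3 gives $-\ln p(d)\le CH/\ln2$ when $k\le m$. The second gives $-\ln p(d)\le3H$ when $k\ge m$. ∎
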